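\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}

\title{The Approximability of Dynamic Interval Scheduling\\ with Random Start and End Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the scheduling model of Gong and Toriello, $n$ tasks occupy random intervals of $m$ slots, and the scheduler sees an interval only after committing to its task.
Committing to one heaviest task is an $m$-approximation, and we prove that a ratio of $(1-\eps)m$ is already PSPACE-hard to achieve.
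We also give a policy that ignores the distributions and earns, in expectation, a $1/(2\sqrt n)$ fraction of the best schedule in hindsight.
When a task's start and end times may be dependent, this guarantee is also best possible, up to a factor of four.
\end{abstract}

\section{Introduction}

Given $n$ weighted intervals on $m$ time slots, the \emph{interval scheduling problem} asks for a heaviest collection of disjoint intervals.
Its optimal value is the weighted stability number $\alpha(G)$ of the associated interval graph $G$, which dynamic programming computes in polynomial time~\cite{KT}.

Gong and Toriello~\cite{GT} introduced \emph{dynamic scheduling with random start and end times (DSRSE)}, in which the intervals are drawn from known distributions and hidden from the scheduler.
Committing to a task reveals its interval and deletes the tasks that overlap it.
They prove that the model is NP-hard and derive LP relaxations.
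In their experiments, both an LP bound and a simple heuristic are on average within a few percent of $\E[\alpha(G)]$.
Their work leaves open what an efficient policy or relaxation can guarantee in the worst case.

Related models have been studied from several directions.
In dynamic node packing~\cite{MT}, conflicts are also revealed upon commitment, but they occur independently for each pair of nodes.
In stochastic packing~\cite{DGV}, an item's size is revealed when it is inserted.
In online interval scheduling~\cite{LT} and its random-order versions~\cite{BK,GKK}, each interval is seen before it is accepted.
There, Garg, Kar and Khan~\cite{GKK} show that accepting greedily in random order can lose a factor $\Omega(\sqrt n)$; we know of no earlier matching upper bound.
PSPACE-hardness for sequential decisions under uncertainty goes back to Papadimitriou~\cite{Pap}, and hardness of approximation to Condon, Feigenbaum, Lund and Shor~\cite{CFLS}.
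Closest in spirit to our lower bound, Papadimitriou, Pollner, Saberi and Wajc~\cite{PPSW} prove that the optimal policy for online stochastic matching is PSPACE-hard to approximate within some constant.

We determine the approximability of DSRSE in terms of the number of slots.
With weights in $\{0,1\}$, not all zero, the optimal value always lies between $1$ and $m$.
We prove that it is PSPACE-hard to tell whether it is at most $1+\eps$ or at least $(1-\eps)m$ (Theorem~\ref{thm:main}).
In terms of the number of tasks, a nontrivial guarantee is possible.
We show that the random-order greedy rule selects at least $\alpha(G)^2/n$ vertices of any unweighted interval graph in expectation, and derive a $2\sqrt n$-approximate policy for arbitrary weights (Theorems~\ref{thm:greedy} and~\ref{thm:policy}).
If the two endpoints of a task may be dependent, a ratio of $(1/2-\eps)\sqrt n$ is PSPACE-hard (Theorem~\ref{thm:dep}).
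For independent endpoints our lower bound in terms of $n$ alone is $\Omega(n^{1/3})$, and we do not close this gap.

\section{Approximating DSRSE}

We use the model of~\cite{GT}.
Each task $i\in[n]$ has a weight $w_i\geq0$ and a random interval $I_i\subseteq[m]$ with known distribution $Q_i$, and the intervals are mutually independent.
For an \emph{interval task}, the start and end times are independent, and no possible start is later than a possible end.
A \emph{singleton task} occupies one random slot.

At each stage a policy commits to an available task $i$ and earns $w_i$.
All tasks that overlap $I_i$ are deleted, and the policy observes $I_i$ and the set of deleted tasks.
Given the history, the intervals of the available tasks are independent, and each has its original distribution conditioned on avoiding the occupied slots.
We allow policies to randomize and to stop early, which does not change the optimal expected weight $\OPT$.
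If $G$ is the realized interval graph, then
\[
\max_iw_i\leq\OPT\leq\E[\alpha(G)]\leq m\max_iw_i .
\]
Thus committing to a heaviest task is an $m$-approximation.
Our main result is that this is essentially optimal.

\begin{theorem}\label{thm:main}
For every fixed $\eps\in(0,1/2)$, it is PSPACE-hard to distinguish DSRSE instances with $\OPT\geq(1-\eps)m$ from those with $\OPT\leq1+\eps$.
This holds even if all tasks are interval tasks, all weights are $0$ or $1$, every endpoint has at most three possible values, and $n=O(m^3)$.
\end{theorem}

The proof exploits the fact that a commitment filters the remaining tasks.

\begin{example}\label{eg:lock}
Let $m=K+2$ and $\delta\ll1/K$.
For each slot $c\in[2,K+1]$, create many tasks of weight $1$.
Each starts at $c$ with probability $\delta$ and at $1$ otherwise, and independently ends at $c$ with probability $\delta$ and at $m$ otherwise.
The first commitment fills the horizon with probability at least $1-2\delta$, so $\OPT\leq1+2\delta K$.
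Now add two deterministic tasks $\{1\}$ and $\{m\}$ of weight $0$.
Committing to them deletes every task longer than one slot, and $\OPT$ becomes nearly $K$.
\end{example}

We replace the two deterministic tasks with a game, so that the two boundary slots can be occupied safely only if a given quantified Boolean formula $\phi$ is true.
The scheduler plays the prover in an interactive proof for $\phi$, and the boundary of the occupied slots stores the verifier's state.
The main difficulty is that a verifier with so little memory has to reread its random bits, whereas tasks are independent and each can be used only once.
Section~\ref{sec:verifier} describes the verifier, Section~\ref{sec:trial} replaces rereading with random audits, and Section~\ref{sec:instance} implements the resulting game with intervals.

\subsection{Verifiers}\label{sec:verifier}

A \emph{verifier} on random bits $b_1,\dots,b_J$ is a layered directed graph with one node in its first layer and with all arcs joining consecutive layers.
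Each node of the last layer accepts or rejects.
Every other layer is one of two types.
In a \emph{read layer}, associated with a fixed index $j$, each node has a $0$-arc and a $1$-arc, and the arc labeled $b_j$ is followed.
In a \emph{choice layer}, each node has at least one outgoing arc, and a \emph{prover} picks one knowing only the bits read in earlier layers.
Every bit is read at least once, and possibly many times.

The next proposition is Shamir's theorem~\cite{Shamir} in the form given by Shen~\cite{Shen}.
The observation that logarithmic space suffices when random bits can be reread is also Shamir's.
We include the proof because we need biased bits and a fixed reading order.

\begin{proposition}\label{prop:verifier}
Given $\phi$, we can construct in polynomial time a verifier that begins with a choice layer and has the following property.
Suppose the bits are independent and each takes either value with probability at most $3/4$.
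If $\phi$ is true, some prover is always accepted.
If $\phi$ is false, every prover is accepted with probability at most $1/2$.
\end{proposition}

\begin{proof}
Take $\phi$ in prenex conjunctive normal form.
We may assume each variable occurs in at most three literals.
Indeed, we can replace the occurrences of a variable by new variables, quantified existentially and innermost, and join these to the original by a cycle of implications.
Let $\xi_1,\dots,\xi_\nu$ be the variables in quantifier order, and work over a field $\mathbb F$ with $2^h$ elements.
Reading $\neg\xi$ as $1-\xi$, define
\[
P_0=\prod_{\text{clauses }c}\Bigl(1-\prod_{\text{literals }u\in c}(1-u)\Bigr).
\]
For $i=\nu,\dots,1$, first apply the linearizations $P\mapsto(1-\xi_j)P|_{\xi_j=0}+\xi_jP|_{\xi_j=1}$ for $j=1,\dots,i$.
Then eliminate $\xi_i$, by $P\mapsto P|_{\xi_i=0}P|_{\xi_i=1}$ if it is universal and by $P\mapsto1-(1-P|_{\xi_i=0})(1-P|_{\xi_i=1})$ if it is existential.
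This yields polynomials $P_0,\dots,P_\ell$ with $\ell=O(\nu^2)$.
Each has degree at most three in every variable, and the constant $P_\ell$ is the truth value of $\phi$.

The verifier maintains a claim $P_t(a)=v$, where $a$ assigns field elements to the variables not eliminated in $P_t$.
Initially $t=\ell$ and $v=1$.
Suppose $P_t$ arises from $P_{t-1}$ by an operation on $\xi_i$.
The prover chooses a univariate polynomial $g$ of degree at most three, alleged to be $P_{t-1}$ with all variables but $\xi_i$ fixed according to $a$.
The verifier checks that applying the operation to $g$ gives $v$, using the current $a_i$ in the case of a linearization.
It then reads $h$ new bits as the new $a_i$, sets $v=g(a_i)$, and decreases $t$.
At $t=0$ it checks $P_0(a)=v$ directly.
It accepts if all checks pass.

If $\phi$ is true, a prover who sends the correct polynomials is always accepted.
If $\phi$ is false, acceptance requires a round in which the check passes and a false claim becomes true.
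In that round $g$ is incorrect, but agrees with the correct polynomial at the new $a_i$.
The probability that such a round exists is at most $3\ell(3/4)^h$.
Take the least $h$ that makes this at most $1/2$, so that $|\mathbb F|$ is polynomial in $\ell$.

The verifier does not store $a$.
The block of bits that currently encodes $a_i$ depends only on the round, and is reread when needed.
It computes $P_0(a)$ one literal at a time.
A node therefore only records whether a check has failed and at most six field elements, one of which may be partly read.
The graph has polynomial size.
\end{proof}

\subsection{Trials}\label{sec:trial}

Fix an integer $q\geq2$ and let $\delta=1/q$.
Suppose the verifier has $R$ read layers, and the $r$-th reads bit $j(r)$.
A \emph{trial} is a one-player game on the following ordered nodes: the verifier's nodes, layer by layer; then $z_1,\dots,z_J$; then \textsf{coin}, \textsf{lose} and \textsf{win}.
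Play starts at the first node and ends at \textsf{lose} or \textsf{win}.
The player moves by choosing an \emph{action} of the current node, which is a distribution on at most two later nodes.
\begin{itemize}
\item A node in a choice layer has one deterministic action for each of its arcs.
\item A node in the $r$-th read layer has an action ``declare $\beta$'' for each $\beta\in\{0,1\}$.
With probability $1/(R+2-r)$ the declaration is \emph{audited}, and play moves to \textsf{coin} if $\beta=0$ and to $z_{j(r)}$ if $\beta=1$.
Otherwise play follows the $\beta$-arc.
\item Accepting nodes lead to \textsf{coin}.
Rejecting nodes and the nodes $z_j$ lead to \textsf{lose}.
The node \textsf{coin} leads to \textsf{win} with probability $1/4$ and to \textsf{lose} otherwise.
\end{itemize}
In addition, each index $j\in[J]$ has $q$ \emph{tokens}.
Independently, each token is \emph{dead} with probability $1-\delta$, \emph{void} with probability $\delta/2$, and \emph{valid} with probability $\delta/2$.
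Let $\tau_j$ be the first node of the first layer that reads bit $j$.
On reaching $\tau_j$ or any later node, the player learns which tokens of $j$ are dead.
At $z_j$ the player also learns which are valid, and may move to \textsf{win} if there is one.

\begin{proposition}\label{prop:trial}
Let $\Delta=1/(16(R+1))$.
There is a rational $p\in(\Delta,1)$, computable in time polynomial in $|\phi|$ and $q$, with the following property.
If $\phi$ is true, some strategy wins the trial with probability $p+\Delta$.
If $\phi$ is false, every strategy wins with probability at most $p-\Delta$.
\end{proposition}

\begin{proof}
Let $B_j$ be the number of tokens of $j$ that are not dead, and let $b_j=\mathbf 1\{B_j\geq1\}$.
Since $\Pr(b_j=0)=(1-1/q)^q\in[1/4,1/e]$, Proposition~\ref{prop:verifier} applies to these bits.

Fix a strategy, which we may assume uses a valid token whenever it can.
Consider the run it produces when no audit occurs, with declarations $\beta_1,\dots,\beta_R$.
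This run depends only on the set of dead tokens and on the strategy's own randomness.
The actual play follows it until an audit.
For each $r$, an audit occurs at the $r$-th read layer with probability $1/(R+1)$, independently of the run, and with the remaining probability $1/(R+1)$ there is none.
Hence
\begin{equation}\label{eq:win}
(R+1)\Pr(\text{win})=\sum_{r=1}^R\E[\pi_r]+\tfrac14\Pr(\text{the run accepts}),
\end{equation}
where $\pi_r=1/4$ if $\beta_r=0$ and $\pi_r=1-2^{-B_{j(r)}}$ if $\beta_r=1$.

The quantity $1-2^{-B_j}$ is $0$ when $b_j=0$ and at least $1/2$ when $b_j=1$.
Therefore
\[
\pi_r\leq\max\{\tfrac14,\,1-2^{-B_{j(r)}}\}-\tfrac14\mathbf 1\{\beta_r\neq b_{j(r)}\},
\]
with equality for a truthful declaration.
The maximum has expectation $\kappa=1-(1-\delta/2)^q+(1-\delta)^q/4$.

If $\phi$ is true, declaring truthfully and following the prover of Proposition~\ref{prop:verifier} makes~\eqref{eq:win} equal to $R\kappa+1/4$.
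For any strategy, \eqref{eq:win} is at most
\[
R\kappa+\tfrac14\Pr(\text{the run accepts and all its declarations are truthful}).
\]
If $\phi$ is false, this last probability is at most $1/2$.
Indeed, a prover can sample the dead tokens conditionally on the bits read so far, and imitate the strategy until its first false declaration.
We may thus take $p=(R\kappa+3/16)/(R+1)$.
\end{proof}

The audit is a proper scoring rule.
Using such rules to keep a prover honest is the idea behind the rational proofs of Azar and Micali~\cite{AM}.

To amplify the gap, we play $L=\lceil2\Delta^{-2}\ln q\rceil$ trials and count the wins.
For $t\in[L]$ and $0\leq c<t$, let $\Gamma_{t,c}$ be a copy of the trial with its own tokens.
For $t<L$, give its \textsf{lose} node an action leading to the first node of $\Gamma_{t+1,c}$, and its \textsf{win} node an action leading to the first node of $\Gamma_{t+1,c+1}$.
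In $\Gamma_{L,c}$, these two nodes correspond to $c$ and $c+1$ wins, respectively.
Each has an action leading to a new \emph{goal} node if its number of wins is at least $pL$, and no action otherwise.

Number the nodes $1,\dots,Z$, copy by copy in lexicographic order of $(t,c)$, keeping the order within each copy and placing the goal last.
Every action leads to higher-numbered nodes.
From now on, $j$ ranges over the indices of all copies, and $\tau_j,z_j$ are node numbers in the copy of $j$.

\subsection{Scheduling Instances}\label{sec:instance}

For an integer $K\geq1$, let $m=2Z+K$ and write $\bar k=m+1-k$.
Node $k$ corresponds to slot $k$ on the left and slot $\bar k$ on the right.
Between the two sides lies the \emph{center} $C=[Z+1,Z+K]$.

We create the following \emph{control tasks}, all of weight $0$.
\begin{center}
\begin{tabular}{lll}
\toprule
Task & Interval & Probability\\
\midrule
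initial task & $\{1\}$ & $1$\\
\midrule
mirror task for node $k$ & $[k,\bar k]$ & $1-\delta$\\
 & $\{\bar k\}$ & $\delta$\\
\midrule
action task for action $\mu$ of node $k$ & $[k+1,\bar k]$ & $1-\delta$\\
 & $[k+1,k']$ & $\delta\mu(k')$\\
\midrule
token task for index $j$ & $[z_j+1,\bar\tau_j]$ (dead) & $1-\delta$\\
 & $[z_j+1,\bar z_j]$ (void) & $\delta/2$\\
 & $[z_j+1,\mathsf{win}_j]$ (valid) & $\delta/2$\\
\bottomrule
\end{tabular}
\end{center}
Here $\mathsf{win}_j$ is the \textsf{win} node in the copy of $j$.
There is one initial task, and there are $q$ token tasks for each $j$.
Let $H$ be the total number of nodes and actions.
Each node has a \emph{group} of $q\lceil\ln(Hq)\rceil$ mirror tasks, and each action has a group of equally many action tasks.

Every control task has one deterministic endpoint, which we call its \emph{anchor}, and so is an interval task.
A realization is \emph{long} if it contains $C$, and \emph{short} otherwise.
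If $n_0$ is the number of control tasks, then
\begin{equation}\label{eq:size}
Z\leq\poly(|\phi|)\ln^2q,\qquad n_0\leq\poly(|\phi|)\,q\ln^3q .
\end{equation}

We also add \emph{prize tasks} of weight $1$, about which we assume the following for some $\theta\geq\delta$.
Each has an anchor in $C$ that it always occupies.
Its interval is contained in $[Z,\bar Z]$, and is either the anchor alone or contains $Z$ or $\bar Z$.
With probability at least $1-\theta$, its interval is all of $[Z,\bar Z]$.
Let $A^-$ be the expected number of slots $c\in C$ for which some prize task has interval $\{c\}$, and let $A^+$ be the expected stability number of the prize tasks.

\begin{proposition}\label{prop:yes}
If $\phi$ is true, then $\OPT\geq(1-2\delta)A^-$.
\end{proposition}

\begin{proof}
A given group has no short task with probability at most $1/(Hq)$.
So with probability at least $1-\delta$, every group has one.
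Condition on which mirror and action tasks are short, and suppose this event holds.

Commit first to the initial task.
Suppose inductively that play is at node $k$, and that the occupied slots are $[1,k]$ together with some slots $\bar k'$ with $k'<k$.
The available mirror tasks for $k$ are exactly the short ones.
Commit to one of them, occupying $\bar k$.
Now the available action tasks of node $k$ are exactly the short ones.
If $\tau_j\leq k<z_j$, the available token tasks of $j$ are exactly those that are not dead.
If $k=z_j$, they are exactly the valid ones.
The scheduler therefore has the information needed to play the trial.
It takes action $\mu$ by committing to the first available task in the group of $\mu$, whose end time has distribution $\mu$.
It uses a valid token by committing to the corresponding task.
Either move preserves the inductive hypothesis.

In this way the scheduler plays $L$ independent trials, winning each with probability $p+\Delta$.
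By Hoeffding's inequality, it misses the goal with probability at most $e^{-2L\Delta^2}\leq\delta$.
At the goal it commits to a mirror task for $Z$.
Then $Z$ and $\bar Z$ are occupied and $C$ is free, so the available prize tasks are exactly those that occupy one slot.
The scheduler collects one at each slot where one exists.
Reaching this point depends only on the control tasks, which gives the bound.
\end{proof}

\begin{proposition}\label{prop:no}
If $\phi$ is false, then $\OPT\leq1+(\theta+\delta)A^+$.
\end{proposition}

\begin{proof}
Fix a deterministic policy.
Let $x$ be the largest $k\leq Z$ for which slot $k$ is occupied, and $y$ the largest $k\leq Z$ for which slot $\bar k$ is occupied, each being $0$ if there is none.
We follow the policy during an \emph{opening phase}, in which $y\leq x<Z$ and the \emph{window} $[x+1,m-y]$ is free.

\smallskip\noindent\emph{Types of commitment.}
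An available task anchored outside the window is disjoint from it.
Committing to such a task changes neither $x$, $y$, nor any task in the window, and we call the commitment \emph{idle}.
An available task anchored in the window has its original distribution conditioned on lying in the window.
Since $y\leq x$, the following list of commitments to such tasks is exhaustive.
\begin{itemize}
\item \emph{Safe:} the initial task when $x=0$; a mirror task for $k$ with $y<k\leq x$; an action task of node $k=x=y$; or a token task with $z_j=x=y$.
No long realization lies in the window, so the task is short.
\item \emph{Gamble:} a token task with $\tau_j\leq y<z_j$ and $x\leq z_j$.
The token is valid or void with equal probability, and we say the gamble is won or lost accordingly.
\item \emph{Reckless:} a mirror task for $k>x$; an action task of a node $k>y$; a token task with $\tau_j>y$; or a prize task.
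All realizations lie in the window, so the task is long with probability at least $1-\theta$.
\end{itemize}
Idle commitments, safe commitments and won gambles keep the new window free and preserve $y\leq x$.
The opening phase ends when the policy selects a reckless task, loses a gamble, reaches $x=Z$, or stops.

A gamble has $\tau_j\leq x\leq z_j$, so its token belongs to the copy containing node $x$.
Winning it moves $x$ to the \textsf{win} node of that copy.
After the initial task, every other change of $x$ in the opening phase is a legal move of the game.
Thus $x$ visits one copy for each $t=1,2,\dots$ in turn, entering at the first node and leaving from \textsf{win} or \textsf{lose}.
Let $Y_t=1+\Delta$ if $x$ reaches \textsf{win} in its $t$-th copy during the opening phase, $Y_t=1$ if it reaches \textsf{lose}, and $Y_t=0$ otherwise.

\smallskip\noindent\emph{One trial.}
Condition on the history up to the moment $x$ enters its $t$-th copy $\Gamma$.
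Call the action and token tasks of $\Gamma$ \emph{local}.
At this moment $y<x$, so all realizations of local tasks lie in the window.
These tasks are therefore available and independent, with their original distributions.

We claim that a player of the trial can simulate the policy until it first gambles, the opening phase ends, or $x$ reaches \textsf{win} or \textsf{lose}.
The player identifies the local token tasks with the trial's tokens.
It privately samples the intervals of all available nonlocal tasks, and whether each local action task is short.
When the policy safely commits to an action task, the player takes that action, and the resulting node is the task's end time.
When the policy safely commits to a token task, the player uses that token.

It remains to check that the player can tell which local tasks are deleted.
A safe action or token commitment occupies $[x+1,x']$, where $x'$ is the new value of $x$.
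Among local tasks it removes exactly those anchored in $[x+1,x']$.
Consequently all available local tasks stay in the window, and idle commitments do not involve them.
A safe mirror commitment for $k\leq x$ deletes the following available local tasks: the long action tasks of node $k$, the dead tokens with $\tau_j\leq k$, and the void tokens with $z_j=k=x$.
The player at node $x$ knows all of these, which proves the claim.

By Proposition~\ref{prop:trial}, $x$ reaches \textsf{win} in $\Gamma$ without a gamble with probability at most $p-\Delta$.
At the moment of a gamble, the conditional expectation of $Y_t$ is $(1+\Delta)/2\leq1$.
In all other cases $Y_t\leq1$.
Hence the conditional expectation of $Y_t$ on entering $\Gamma$ is at most $1+\Delta(p-\Delta)$.

\smallskip\noindent\emph{Reaching the goal.}
It follows that $\E[Y_1\cdots Y_L]\leq(1+\Delta(p-\Delta))^L$.
If the opening phase ends with $x=Z$, then $Y_1\cdots Y_L\geq(1+\Delta)^{pL}$.
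By Markov's inequality and $\ln(1+\Delta)\geq\Delta-\Delta^2/2$, this happens with probability at most
\[
\exp\bigl(L\Delta(p-\Delta)-pL(\Delta-\Delta^2/2)\bigr)\leq e^{-L\Delta^2/2}\leq\delta .
\]

\smallskip\noindent\emph{The reward.}
Until the last step of the opening phase, nothing is earned and no slot of $[Z,\bar Z]$ is occupied.
The choices made in this phase, and the way it ends, are therefore independent of the prize intervals.
Runs in which it ends with $x=Z$ contribute at most $\delta A^+$.
Runs in which the policy stops or loses a gamble contribute nothing, since a long task deletes all prize tasks.
Finally, a reckless task has weight at most $1$ and is short with probability at most $\theta$, independently of the other prize tasks.
Only then can the policy earn more, and it earns at most their stability number.
These runs contribute at most $1+\theta A^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
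Deciding whether $\phi$ is true is PSPACE-complete~\cite{SM}.
Let $q=\lceil3K/\eps\rceil$.
By~\eqref{eq:size}, for any fixed $\gamma\in(0,1/4]$ we can take $K$ to be a sufficiently large polynomial in $|\phi|$ so that
\begin{equation}\label{eq:pad}
Z\leq K^\gamma,\qquad n_0\leq qK^\gamma,
\end{equation}
and also $K\geq(1-\eps/3)m$ and $2\delta\leq\eps/3$.

For each $c\in C$, create $q^2\lceil\ln(3/\eps)\rceil$ prize tasks as in Example~\ref{eg:lock}.
Each starts at $c$ with probability $\delta$ and at $Z$ otherwise, and independently ends at $c$ with probability $\delta$ and at $\bar Z$ otherwise.
We may take $\theta=2\delta$, and we have $A^+\leq K$ and $A^-\geq(1-\eps/3)K$.

If $\phi$ is true, Proposition~\ref{prop:yes} gives $\OPT\geq(1-\eps/3)^3m\geq(1-\eps)m$.
If $\phi$ is false, Proposition~\ref{prop:no} gives $\OPT\leq1+3\delta K\leq1+\eps$.
The instance has $n=O(K^3)$ tasks and is constructed in polynomial time.
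\end{proof}

Hardness of the value transfers to policies by simulation, as in~\cite{PPSW}.
Call a policy \emph{efficient} if it computes each decision in randomized polynomial time.

\begin{corollary}\label{cor:policy}
Fix $\eps\in(0,1/2)$.
Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time computable upper bound on $\OPT$ is always at most $(1-\eps)m\OPT$.
Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no efficient policy always earns at least $\OPT/((1-\eps)m)$ in expectation.
Both statements remain true when restricted to instances with $m$ larger than any given constant.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps/3$; its proof allows $m$ to exceed any given constant.
Such a bound would be at least $(1-\eps/3)m$ when $\phi$ is true, and at most $(1-2\eps/3)m$ when $\phi$ is false.
Such a policy would earn at least $1+2\eps/3$ in the first case and at most $1+\eps/3$ in the second.
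Rewards lie in $[0,m]$, so $O(m^2/\eps^2)$ simulated runs distinguish the cases with high probability.
\end{proof}

\section{Random-Order Policies}

The instances above have many more tasks than slots.
In this section we give a guarantee in terms of $n$.
It holds for every fixed realization of the intervals, and so needs no assumption on their distributions.

The \emph{random-order policy} repeatedly commits to a uniformly random available task.
For a finite family $\F$ of intervals, with repetitions allowed, let $f(\F)$ be the expected number it selects.

\begin{theorem}\label{thm:greedy}
If $\F$ has $n\geq1$ members and $S\subseteq\F$ consists of pairwise disjoint intervals, then $f(\F)\geq|S|^2/n$.
\end{theorem}

\begin{proof}
Call the last slot of each member of $S$ a \emph{mark}, and let $s_x\in S$ be the member with mark $x$.
Below, $x$ and $y$ range over marks, and $|u|$ is the number of marks in $u\in\F$.
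Each interval spreads one unit of load evenly over its marks.
Define
\[
\rho_x=\sum_{u\ni x}\frac1{|u|},\qquad
\sigma_{xy}=\sum_{u\ni x,y}\frac1{|u|},\qquad
\Phi(\F,S)=\sum_x\frac1{\rho_x}.
\]
Since $|s_x|=1$, we have $\rho_x\geq1$, and $\rho_x-\sigma_{xy}\geq1$ for $y\neq x$.
Also $\sum_x\rho_x\leq n$, so $\Phi(\F,S)\geq|S|^2/n$ by the Cauchy--Schwarz inequality.
We prove $f(\F)\geq\Phi(\F,S)$ by induction on $n$, the empty family being trivial.

For $v\in\F$, let $\F_v$ consist of the intervals disjoint from $v$, and let $S_v=S\cap\F_v$.
Define
\[
\rho_x^v=1+\sum_{\substack{u\in\F_v\setminus\{s_x\}\\u\ni x}}\frac1{|u|}\quad(x\notin v),
\qquad
\Psi_v=\sum_{x\notin v}\frac1{\rho_x^v}.
\]
We will show that
\begin{align}
\Phi(\F_v,S_v)&\geq\Psi_v-\mathbf 1\{v\notin S\},\label{eq:boundary}\\
|S|+\sum_{v\in\F}\Psi_v&\geq n\,\Phi(\F,S).\label{eq:drift}
\end{align}
These complete the induction, because
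\[
nf(\F)=\sum_{v\in\F}\bigl(1+f(\F_v)\bigr)\geq\sum_{v\in\F}\bigl(1+\Phi(\F_v,S_v)\bigr)\geq|S|+\sum_{v\in\F}\Psi_v .
\]

\smallskip\noindent\emph{Proof of~\eqref{eq:boundary}.}
If $v$ contains the mark of every member of $S$ that it meets, then $\Phi(\F_v,S_v)=\Psi_v$.
This covers the case $v\in S$.
Otherwise $v$ meets some $s_z$ with $z\notin v$.
Then $v$ ends inside $s_z$, so $z$ is unique.
Any interval of $\F_v$ containing $z$ starts inside $s_z$, and so has $z$ as its first mark.

Let $z=z_1<z_2<\cdots$ be the marks from $z$ onward.
Let $n_k$ count the intervals of $\F_v$ whose marks are exactly $z_1,\dots,z_k$, and put $\lambda_i=1+\sum_{k\geq i}n_k/k$.
The sequence $\lambda_i$ is nonincreasing and eventually equals $1$.
Moreover $\rho^v_{z_i}\geq\lambda_i$ for every mark $z_i$.

To pass from $\Psi_v$ to $\Phi(\F_v,S_v)$, we remove the mark $z$.
This drops the term of $z$, raises the load of $z_i$ by $\sum_{k\geq i}n_k/(k(k-1))$ for $i\geq2$, and changes nothing else.
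Hence
\begin{align*}
\Psi_v-\Phi(\F_v,S_v)
&\leq\frac1{\lambda_1}+\sum_{k\geq2}\frac{n_k}{k(k-1)}\sum_{i=2}^k\frac1{\lambda_i^2}
\leq\frac1{\lambda_1}+\sum_{k\geq2}\frac{\lambda_k-\lambda_{k+1}}{\lambda_k^2}\\
&\leq\frac1{\lambda_1}+\sum_{k\geq2}\Bigl(\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Bigr)
=\frac1{\lambda_1}+1-\frac1{\lambda_2}\leq1 .
\end{align*}

\smallskip\noindent\emph{Proof of~\eqref{eq:drift}.}
Let $x\notin v$.
We always have $\rho_x^v\leq\rho_x$, and for every mark $y\in v$ we have $\rho_x^v\leq\rho_x-\sigma_{xy}$.
If $|v|\geq1$, averaging over these marks gives
\[
\frac1{\rho_x^v}-\frac1{\rho_x}\geq\frac1{|v|}\sum_{y\in v}\frac{\sigma_{xy}}{\rho_x(\rho_x-\sigma_{xy})}.
\]
The sum of $1/|v|$ over intervals that contain $y$ but not $x$ is $\rho_y-\sigma_{xy}$.
The number of intervals that contain $x$ is $\rho_x+\sum_{y\neq x}\sigma_{xy}$.
Therefore
\begin{align*}
|S|+\sum_v\Psi_v-n\,\Phi(\F,S)
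&=\sum_x\Biggl(\,\sum_{v\not\ni x}\Bigl(\frac1{\rho_x^v}-\frac1{\rho_x}\Bigr)-\sum_{y\neq x}\frac{\sigma_{xy}}{\rho_x}\Biggr)\\
&\geq\sum_x\sum_{y\neq x}\frac{\sigma_{xy}}{\rho_x}\Bigl(\frac{\rho_y-\sigma_{xy}}{\rho_x-\sigma_{xy}}-1\Bigr)\\
&=\sum_{x<y}\sigma_{xy}(\rho_y-\rho_x)\Bigl(\frac1{\rho_x(\rho_x-\sigma_{xy})}-\frac1{\rho_y(\rho_y-\sigma_{xy})}\Bigr).
\end{align*}
Every term in the last sum is nonnegative, since $\rho(\rho-\sigma)$ is increasing in $\rho$ for $\rho>\sigma\geq0$.
\end{proof}

For general weights we restrict the policy to tasks above a random threshold, in the manner of the classify-and-randomly-select method~\cite{LT}.
Let $W=\max_iw_i>0$.
With probability $1/2$, the \emph{threshold policy} commits to a task of weight $W$.
Otherwise it draws $U$ uniformly from $[0,1]$ and runs the random-order policy on the tasks of weight at least $WU^2$.

\begin{theorem}\label{thm:policy}
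For every realization $G$, the threshold policy earns at least $\alpha(G)/(2\sqrt n)$ in expectation.
In particular, its expected weight is at least $\E[\alpha(G)]/(2\sqrt n)\geq\OPT/(2\sqrt n)$.
\end{theorem}

\begin{proof}
Fix a maximum-weight schedule of $G$, and let $k(t)$ count its tasks of weight at least $t$, so that $\alpha(G)=\int_0^Wk(t)\,dt$.
The threshold has density $1/(2\sqrt{Wt})$ on $(0,W)$.
By Theorem~\ref{thm:greedy} and the Cauchy--Schwarz inequality, the second branch earns at least
\[
\int_0^W\frac{t\,k(t)^2}{n}\,\frac{dt}{2\sqrt{Wt}}
\geq\frac1{2n\sqrt W}\cdot\frac{\bigl(\int_0^Wk(t)\,dt\bigr)^2}{\int_0^Wt^{-1/2}\,dt}
=\frac{\alpha(G)^2}{4nW}.
\]
The average of this quantity and $W$ is at least their geometric mean, $\alpha(G)/(2\sqrt n)$.
\end{proof}

\section{Dependent Start and End Times}

We now let each $Q_i$ be an arbitrary, explicitly listed distribution on intervals, with different tasks still independent.
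This variant contains both task types of~\cite{GT}, and their dynamic program applies to it unchanged.
So does Theorem~\ref{thm:policy}, which here is optimal up to a factor of four.

\begin{theorem}\label{thm:dep}
For every fixed $\eps\in(0,1/2)$, it is PSPACE-hard to distinguish instances of this variant with $\OPT\geq(1-\eps)\sqrt n$ from those with $\OPT\leq2+\eps$, even if all weights are $0$ or $1$.
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:instance} with $K$ a perfect square and $q=\lceil2\sqrt K/\eps\rceil$.
Take $K$ to be a large enough polynomial in $|\phi|$ that~\eqref{eq:pad} holds.
For each $c\in C$, create one prize task, whose interval is $\{c\}$ with probability $\theta=K^{-1/2}$ and $[Z,\bar Z]$ otherwise.
These tasks are a random version of the example in~\cite{GKK}.
We have $A^-=\sqrt K$, $A^+\leq\sqrt K+1$, and $n=K+O(K^{3/4})$.

For large $K$, Proposition~\ref{prop:yes} gives $\OPT\geq(1-2\delta)\sqrt K\geq(1-\eps)\sqrt n$ if $\phi$ is true.
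Proposition~\ref{prop:no} gives $\OPT\leq1+(1+\eps/2)(1+K^{-1/2})\leq2+\eps$ if $\phi$ is false.
\end{proof}

The simulation in Corollary~\ref{cor:policy} now shows that no efficient policy for this variant has ratio $(1/2-\eps)\sqrt n$ for all large $n$, unless $\mathrm{BPP}=\mathrm{PSPACE}$.
In the worst case, then, knowing the distributions is worth only a constant factor to an efficient scheduler.

\begin{remark}
For independent endpoints, Theorem~\ref{thm:main} has $n=O(m^3)$ and so gives hardness $\Omega(n^{1/3})$.
The best ratio in terms of $n$ alone lies between this bound and $2\sqrt n$, and its exponent remains open.
\end{remark}

\section{Uniform Weights}

Our reductions use tasks of weight zero, but the exponents do not depend on this.

\begin{proposition}
Suppose $w_i=1$ for all $i$, and fix $\eps\in(0,1/3)$.
The random-order policy is a $\min\{m,\sqrt n\}$-approximation.
It is PSPACE-hard to approximate $\OPT$ within $m^{1-\eps}$ or $n^{1/3-\eps}$ for DSRSE, and within $n^{1/2-\eps}$ if start and end times may be dependent.
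\end{proposition}

\begin{proof}
By Theorem~\ref{thm:greedy}, the policy earns at least $\max\{1,\alpha(G)^2/n\}$ in expectation on each realization.
This is at least $\alpha(G)/\sqrt n$ and at least $\alpha(G)/m$.

For the lower bounds, give weight $1$ to the control tasks in the proofs of Theorems~\ref{thm:main} and~\ref{thm:dep}.
Each control task occupies one of the $2Z$ slots outside $C$.
The optimal value therefore does not decrease, and by~\eqref{eq:pad} it increases by at most $2K^\gamma$.
In the first construction the two cases differ by a factor $\Omega(K^{1-\gamma})$, with $m=O(K)$ and $n=O(K^3)$.
In the second they differ by a factor $\Omega(K^{1/2-\gamma})$, with $n=O(K)$.
Taking $\gamma=\eps/2$ completes the proof.
\end{proof}

In particular, greedy acceptance in random order is $\sqrt n$-competitive for unweighted online interval scheduling, which matches the order of the lower bound in~\cite{GKK}.

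\end{document}
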